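# THE NUMBER OF FACES VISITED BY POLYAK'S CONSTRAINED CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

POLYAK [2] adapted the conjugate gradient method of [1] to the minimization of a convex quadratic function on a box in $E^N$, and proved that the resulting method is finite. The method works in stages, each of which ends at the minimum point of some face, and no face can occur twice. There are thus at most $3^N$ stages, and at most $2^N$ under the constraints $x\ge0$. Later developments are described in [3–5].

Exponential examples are known for several related algorithms: the simplex method [6], complementary pivoting [7], Wolfe's nearest point method [8], the Lasso homotopy [9], and the active set method for non-convex minimization [10, 11]. We borrow their idea of a counter whose digits have widely separated scales. These examples do not cover the method of [2], which releases all constraints with multipliers of the wrong sign at once and then follows the conjugate gradient iterates.

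We show below that, in exact arithmetic, neither of the two bounds can be improved by more than an absolute constant factor. For one-sided bounds we construct a problem in which the method visits the minimum point of *every* face. This gives a system $Cx=d$, $x\ge0$, with integer data of polynomial length, that requires $2^{N-2}-1$ stages. For two-sided bounds we construct a problem that requires at least $3^{N-6}$ stages; here the length of the data is not estimated. In both examples the function is strictly convex but very ill-conditioned, and the starting point is specially chosen.

## 1. The Method

Let $f$ be quadratic with positive definite Hessian $A$, and let $Q=\{x: a_i\le x_i\le b_i\}$, where infinite bounds are allowed. We write out method (13) of [2].

A *stage* begins at a point $x^t\in Q$ by putting
$$I_t=\{i: x_i^t=a_i,\ \partial_if(x^t)>0\}\cup\{i: x_i^t=b_i,\ \partial_if(x^t)<0\}.$$
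Indices in $I_t$ are called *fixed*, and the others *free*. Let $g^t$ be $f'(x^t)$ with the fixed components replaced by zeros. If $g^t=0$ at the beginning of a stage, the problem is solved. Otherwise
$$x^{t+1}=x^t+\alpha_tp^t,\qquad p^t=-g^t+\beta_tp^{t-1},\tag{1}$$
where $\alpha_t$ minimizes $f$ on the part of the ray lying in $Q$. We take $\beta_t=0$ (renewal) at the beginning of a stage and whenever $I_t\ne I_{t-1}$. Otherwise $\beta_t=\|g^t\|^2/\|g^{t-1}\|^2$. The set $I_{t+1}$ is obtained from $I_t$ by adding the indices that are at a bound at $x^{t+1}$. When $g^{t+1}=0$, the stage ends and the next begins at the same point.

The steps between two renewals form a *run*. A run is the ordinary conjugate gradient method on a face, except that its last step may be cut short. Hence a run has at most $N$ steps, and a stage at most $N^2$. A fixed index stays fixed until the end of the stage.

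Throughout, $\bar x$ is the initial point of the stage under discussion, $\Delta x=x-\bar x$, and $\Delta f=f(\bar x)-f(x)$.

**Lemma 1**

*At any iterate $x$ of a stage, $(A\Delta x,\Delta x)\le2N^2\Delta f$. If $\|g^t\|>\tau$ at all iterates of the stage that precede $x$, then for every such iterate $x'$*
$$\|x-x'\|\le 2N\,(f(x')-f(x))/\tau,\tag{2}$$
*and, with summation over these iterates,*
$$\Delta x=-\sum\omega_tg^t,\qquad \omega_t\ge0,\qquad \sum\omega_t\le2N\Delta f/\tau^2.\tag{3}$$

*Proof.* No step passes the minimum on its line, and $(g^t,p^t)=-\|g^t\|^2$. Hence
$$\alpha_t^2(Ap^t,p^t)\le\alpha_t\|g^t\|^2\le2(f(x^t)-f(x^{t+1})).$$
The first assertion follows from the triangle and Cauchy inequalities. By (1),
$$p^t=-\|g^t\|^2\sum_l g^l/\|g^l\|^2,$$
where $l$ ranges from the last renewal to $t$. There are at most $N$ terms, so summation over the steps gives (2) and (3).

## 2. Construction of the Examples

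The variables are $x_0,\dots,x_{n+h}$, so that $N=n+h+1$. Only $x_1,\dots,x_n$ are constrained. Put $R=10N$. Given scales $s_j>0$, put $y_j=s_jx_j$ for $j\ge1$, and
$$f(x)=\tfrac12r_0^2+q(y),\qquad r_0=x_0+x_1+\dots+x_n,$$
$$q(y)=\tfrac12\,(y_1^2+\dots+y_n^2+r_1^2+\dots+r_h^2).$$

*Example A* ($h=1$):
$$r_1=y_1+\dots+y_n-y_{n+1};\qquad y_j\le R^{j-1}\quad(1\le j\le n).$$

*Example B* ($h=3$, $n\ge3$):
$$r_1=y_2+\dots+y_n-y_{n+1},\quad r_2=y_{n+1}-2y_2-y_{n+2},\quad r_3=y_{n+2}-y_1-y_{n+3};$$
$$y_1\le1,\qquad y_2\le R^{n-1},\qquad -R^{j-2}\le y_j\le R^{n+j-3}\quad(3\le j\le n).$$

In both cases $f=\frac12\|Lx\|^2$, where $Lx=(y_1,\dots,y_n,r_0,\dots,r_h)$ and $L$ is non-singular. The absolute value of a bound on $y_j$ will be called its *size*. The sizes are distinct powers of $R$.

At the minimum point of a face, all the $r_l$ vanish, and so does every $y_j$, $j\le n$, that is not at a bound. The value of $2f$ there is the sum of the squared sizes of the active bounds. Also $\partial_jf=s_jy_j$ for $1\le j\le n$, so a stage beginning there releases every bound. We always start at such a point, and then
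$$\Delta f\le\tfrac12\sum_{j=1}^n(\bar y_j^2-y_j^2).\tag{4}$$

The idea is that the active variable of least index moves first. Through $r_0$ it pushes the later active variables back onto their bounds, and through $r_1$ it drives the earlier variables to theirs.

Put $B=R^{4n}$, $\delta=B^{-5}$, $\lambda=B^{19}$, and assume from now on that
$$s_1\le1/\lambda,\qquad s_{j+1}\le s_j/\lambda.\tag{5}$$
Since $f$ decreases, at every iterate $f$, and $|y_j|$ and $|\partial_jq|$ for $j\le n$, are at most $B$. Also $N\le B$. The derivatives are
$$\partial_0f=r_0,\qquad\partial_jf=r_0+s_j\partial_jq\ \ (1\le j\le n),\qquad\partial_jf=s_j\partial_jq\ \ (j>n).\tag{6}$$

By *checkpoint $k$* we mean the first iterate of the stage at which $\|g^t\|\le\delta s_k$. It exists, since $g^t=0$ at the end of the stage. It does not precede checkpoint $k-1$.

**Lemma 2**

*At checkpoint $k$:*

*(a) $|\Delta y_j|\le\delta$ for $j>k$;*

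*(b) $|\partial_jq|\le2\delta$ for every free $j$ with $1\le j\le k$;*

*(c) if $k\le n$ and $|\Delta y_k|>2n\delta$, then $\Delta y_j\,\Delta y_k<0$ for every free $j$ with $k<j\le n$.*

*Proof.* By (2), $\|\Delta x\|\le2B^2/(\delta s_k)$, which with (5) gives (a). Assertion (b) follows from (6), since the index $0$ is always free.

For (c), put $u=s_k\Delta x_0$. If $j$ is free and $k<j\le n$, then (3) and (6) give
$$|s_k\Delta x_j-u|\le s_ks_jB\sum\omega_t\le2B^3/(\delta^2\lambda)\le\delta.\tag{7}$$
If $j>k$ is fixed, then by (a) it is at the bound where it started, so $\Delta x_j=0$. If $1\le j<k$, then $s_k|\Delta x_j|\le2B/\lambda\le\delta$. Finally, $r_0=\sum_{j=0}^n\Delta x_j$ and $s_k|r_0|\le\delta$.

Let $m$ be the number of free indices in $(k,n]$. These estimates give $|\Delta y_k+(m+1)u|\le n\delta$. Thus $|u|>\delta$, and $u$ has the sign opposite to $\Delta y_k$. It remains to use (7).

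**Lemma 3**

*Let $k$ be at a bound at $\bar x$.*

*(a) If $k$ is free at checkpoint $k$, then $2\Delta f\ge\bar y_k^2/(9N^2)$ there.*

*(b) If, in addition, every bound of size greater than $|\bar y_k|$ that is active at $\bar x$ is fixed again during the stage, then no other bound of size at least $|\bar y_k|$ is fixed during the stage.*

*(c) Suppose that $k$ is the least index active at $\bar x$, and that $y_k$ has only an upper bound. Then at checkpoint $k$ the index $k$ is free, and every $j>k$ that started at its upper bound is fixed at that bound.*

*Proof.* (a) The derivative $\partial_kq$ has changed from $\bar y_k$ to at most $2\delta$ in modulus. It is a combination of the components of $Lx$ whose coefficient vector has norm at most $\sqrt6$. Hence $\|L\Delta x\|\ge|\bar y_k|/3$, and Lemma 1 applies.

(b) The squares of all sizes below $|\bar y_k|$ sum to less than $\bar y_k^2/(R^2-1)$. If one more bound of size at least $|\bar y_k|$ were fixed, the total decrease of $2f$ in the stage would be less than this number, contrary to (a).

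(c) Since $\|f'(\bar x)\|\ge s_k$, we have $\Delta f>0$ at checkpoint $k$. If $k$ were fixed there, (4) and (2) would give
$$\Delta f\le B\sum_{k<j\le n}|\Delta y_j|\le\frac{2B^3}{\delta\lambda}\,\Delta f<\Delta f.$$
So $k$ is free. If $|\Delta y_k|\le2n\delta$, then (4) and Lemma 2(a) give $\Delta f\le3nB\delta<1/(18N^2)$, contrary to (a). Hence $\Delta y_k<-2n\delta$.

By Lemma 2(c), every free $y_j$ with $k<j\le n$ has increased. An index that started at its upper bound must therefore be fixed, and by Lemma 2(a) it is fixed at the same bound.

## 3. One-sided Constraints

We first show that in Example A the method counts down in binary.

**Theorem 1**

*In Example A, let $s_j=\lambda^{-j}$, and start at the minimum point of the face on which all $n$ bounds are active. Then the method performs exactly $2^n-1$ stages and passes through the minimum points of all $2^n$ faces of $Q$.*

*Proof.* Let $P\ne\emptyset$ be the active set at $\bar x$, and put $k=\min P$, $c=\bar y_k$. By Lemma 3(c) and (b), the stage fixes all of $P\setminus\{k\}$ and no other index $\ge k$.

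Suppose that some $j$ with $1\le j<k$ is free at checkpoint $n$. Then $c\ge R$. By Lemma 2(b), $|y_l+r_1|\le2\delta$ for every free $l\in[1,n]$. Taking $l=j$ gives $-r_1\le c/R+2\delta$. Hence $y_l\le2c/R$ for all these $l$, including $l=k$. The same inequality holds for fixed $l<k$. By Lemma 2(a),
$$r_1=\sum_{l=1}^n\Delta y_l-\Delta y_{n+1}\le-c+2nc/R+\delta.$$
The two estimates of $r_1$ imply $R\le2n+2$, which is false.

The next active set is therefore $(P\setminus\{k\})\cup\{1,\dots,k-1\}$. Each stage thus reduces $\sum_{j\in P}2^{j-1}$ by exactly one, and the theorem follows.

It was proposed in [2] to solve the system $Cx=d$, $x\ge0$, by applying the method to $\|Cx-d\|^2$. Example A can be put in this form.

**Corollary**

*For every $N\ge3$ there is such a system, with a non-singular $N\times N$ matrix having $3N-4$ non-zero entries, and a starting point from which the method performs $2^{N-2}-1$ stages. The data and the starting point consist of integers with $O(N^2\log N)$ digits, and the solution is strictly positive.*

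*Proof.* The method is unaffected by translations, by changes of sign of coordinates, and by multiplication of $f$ by a positive constant. In Theorem 1, take as new variables $R^{j-1}\lambda^j-x_j$ for $1\le j\le n$, and $x_j+\lambda^{n+2}$ for $j=0$ and $j=n+1$. The last two are positive whenever $f\le B$, so their sign constraints are never met. Multiplying $L$ by $\lambda^{n+1}$ clears the denominators.

Notice that no constraint is active at the solution. The ordinary conjugate gradient method, which ignores the bounds, would solve this system in at most $N$ steps.

## 4. Two-sided Constraints

In Example B, the upper bounds of $y_3,\dots,y_n$ form one binary counter. For each state of this counter, the lower bounds of the remaining variables among $y_3,\dots,y_n$ form another. We must now ensure that variables do not meet the wrong bound between checkpoints, and this requires a closer study of individual runs.

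We impose $s_1\le1/\lambda$ and $s_{j+1}\le s_j^2$, which imply (5). The phrase *for small $s_i$* means that $s_1,\dots,s_{i-1}$ are held constant and $s_i$ is sufficiently small, uniformly in the later scales.

In Lemmas 4 and 5, the least index active at $\bar x$ is $i$, it is at its upper bound, and $\sigma=s_i\to0$. Let $U$ be obtained from $\{0,\dots,n\}$ by removing the indices $j>i$ that are at their upper bounds at $\bar x$. Writing $\mathbf 1_T$ for the indicator vector of a set $T$, put
$$S=\{j\in U: j=0\text{ or }j\ge i\},\qquad \nu=e_i-\mathbf 1_S/|S|.$$
Let $\chi=0$ if $U=\{0,\dots,n\}$, and $\chi=1$ otherwise. Let $L_0$ be the limit of $L$, obtained by putting $s_j=0$ for $j\ge i$.

**Lemma 4**

*For small $s_i$, the stage first fixes the removed indices at their upper bounds, at separate steps, and fixes no others meanwhile. A run then begins at distance $O(\sigma)$ from $\bar x$, with*
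$$g/\sigma\to\bar y_i(e_i-\chi\mathbf 1_U).\tag{8}$$

*Proof.* We have $f'(\bar x)=\sigma\bar y_ie_i+O(\sigma^2)$. If $\chi=0$, the run in question is the first of the stage.

Let $\chi=1$. The $i$-th column of $L_0^*L_0$ is $\mathbf 1_{\{0,\dots,n\}}$. Hence the first step has $\alpha\to1$, and it moves each active $x_j$ inwards by $\alpha s_j|\bar y_j|$. After it, $g/\sigma\to\bar y_i(e_i-\mathbf 1_{\{0,\dots,n\}})$.

In the next direction, with or without renewal, each free component $j\le n$, $j\ne i$, equals $\sigma\bar y_i(1+o(1))$. The line minimum is at distance at least of order $\sigma$, while the upper bounds of the removed indices are at distance $O(\sigma^2)$. The step is therefore cut short, and the gradient changes by $O(\sigma^2)$.

This repeats until all the removed indices are fixed. Their distances from their bounds have different orders, so they are fixed one at a time. Variables that started at lower bounds move inwards throughout, and $x_i$ stays at distance of order $\sigma$ from its bound.

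Now take a face whose free indices are $S\cup\Phi\cup\{n+1,n+2,n+3\}$, where $\Phi\subset\{1,\dots,i-1\}$. Let $V$ be the span of $\mathbf 1_S$ and the $e_j$, $j\in\Phi$, and let $m=\dim V$. The direction space of the face is the orthogonal sum
$$V\oplus\operatorname{span}\nu\oplus Z,$$
where $Z$ is defined by $x_i=0$, $\sum_Sx_j=0$, and $x_j=0$ for $j\in\Phi$. The limiting Hessian on the face vanishes on the last two summands. On $V$ it is a positive definite operator $F$.

Call $w\in V$ *cyclic* if $w,Fw,\dots,F^{m-1}w$ span $V$. For such $w$, define $w'\in V$ by
$$(w',\pi(F)w)=-\|\nu\|^2\pi(0)\quad\text{for all polynomials }\pi\text{ of degree}<m.\tag{9}$$
Finally, let $v$ be the vector in $y$-space, supported on $\Phi\cup\{i\}$, for which $v_i=-1$ and $\partial_jq(v)=0$ for $j\in\Phi$.

**Lemma 5**

*Apply the ordinary conjugate gradient method on this face, ignoring the remaining bounds. Suppose that initially $f\le B$ and $g^0/\sigma\to\rho(\nu+w)$, where $\rho>0$ and $w$ is cyclic. Then the first $m$ steps have length $O(\sigma)$, and*
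$$g^m/\sigma\to\rho(\nu+w'),\qquad g^{m+1}/\sigma\to0.$$
*The unit vector $p=p^m/\|p^m\|$ satisfies*
$$p\to-\nu/\|\nu\|,\qquad y(p)/\sigma\to\|\nu\|v,\qquad r_0(p)/\sigma\to0.$$

*Proof.* Let $K_l$ be the Krylov space of dimension $l$. For the limiting Hessian and initial gradient, $K_m$ projects bijectively onto $V$, and $K_{m+1}=V\oplus\operatorname{span}\nu$. The denominators in the first $m$ steps are therefore non-zero in the limit. Hence these steps, $g^m$ and $p^m$ converge after division by $\sigma$.

The limit of $g^m/\sigma$ lies in $\rho\nu+V$ and is orthogonal to $K_m$, which is (9). The limit of $p$ lies in $K_{m+1}$, is conjugate to $K_m$, and is a descent direction. So it is $-\nu/\|\nu\|$.

Write $p=u+t\nu+z$, with $u\in V$ and $z\in Z$. Let $\ell_j$ be the vector of coefficients of $y_j$ in $(y_1,\dots,y_n,0,r_1,r_2,r_3)$. Since $L$ has norm $O(\sigma^2)$ on $Z$,
$$Lp/\sigma=L(u/\sigma)-\|\nu\|\ell_i+o(1).$$
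By conjugacy, this vector is orthogonal to $LK_m$. Both $LK_m$ and $LV$ tend to $L_0V$, which is spanned by the $r_0$-axis and the $\ell_j$, $j\in\Phi$. Hence $Lp/\sigma$ tends to the component of $-\|\nu\|\ell_i$ orthogonal to $L_0V$. This gives the assertions about $y(p)$ and $r_0(p)$.

Lastly, $(g^{m+1},z)=(Lx^{m+1},Lz)=O(\sigma^2)$ for unit vectors $z\in Z$. Also $g^{m+1}$ is orthogonal to $K_{m+1}$, which tends to the orthogonal complement of $Z$ in the direction space. Hence $g^{m+1}=O(\sigma^2)$.

We shall apply Lemma 5 to several consecutive runs, so we need cyclicity to persist. For $3\le i\le n$, put
$$\Phi_k=\{1\}\cup\{k,\dots,i-1\}\quad(2\le k\le i-1),\qquad w_2=\mathbf 1_S/|S|-\chi\mathbf 1_{S\cup\Phi_2}.$$
Let $w_{k+1}$ be $w_k'$, computed for $\Phi_k$, with its $k$-th coordinate deleted. Up to relabelling, these vectors depend only on $i$, $|S|\ge2$, $\chi$ and $s_1,\dots,s_{i-1}$.

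**Lemma 6**

*There is a non-zero polynomial $\Psi(s_1,\dots,s_{n-1})$ such that, if $\Psi\ne0$, each $w_k$ is cyclic for the face with $\Phi=\Phi_k$, for all $i$, $|S|$ and $\chi$.*

*Proof.* Cyclicity means the non-vanishing of successive determinants, which are rational functions of the scales. It therefore suffices to find one set of scales for each $i$, $|S|$ and $\chi$, and these scales need not satisfy (5). We choose
$$1\gg s_1\gg s_{i-1}\gg s_{i-2}\gg\dots\gg s_2,$$
letting all the ratios tend to infinity.

For $\Phi_k$, the form $(Fx,x)$ lies between two constant multiples of
$$(\mathbf 1_{S\cup\Phi_k},x)^2+\sum_{j\in\Phi_k}s_j^2x_j^2.$$
By the minimax principle, its eigenvalues $\mu_1>\dots>\mu_m$ have the orders $1,s_1^2,s_{i-1}^2,\dots,s_k^2$. The same comparison shows that the $l$-th unit eigenvector is asymptotically orthogonal to the first $l-1$ vectors of the list
$$\mathbf 1_{S\cup\Phi_k},\ e_1,\ e_{i-1},\ \dots,\ e_k.$$
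So the eigendirections tend to the orthogonalization of this list. After the first, the orthogonalized vectors have the form $e_j-\mathbf 1_T/|T|$, where $T$ consists of $S$, $j$ and the indices following $j$ in the list.

None of the orthogonalized vectors is orthogonal to $\mathbf 1_S$. When $k=2$, none is orthogonal to $w_2$ either.

Suppose that the eigencomponents $c_l$ of $w_k$ have non-zero limits. Then $w_k$ is cyclic, and by (9) the eigencomponents of $w_k'$ are
$$c_l'=-\|\nu\|^2\Big/\Big(c_l\prod_{l'\ne l}(1-\mu_l/\mu_{l'})\Big).$$
(A reciprocal law of this kind underlies the two-cycles studied by Forsythe [12].) Thus $c_l'\to0$ for $l<m$, while $c_m'$ has a non-zero limit.

It follows that $w_k'$ tends to a non-zero multiple of $e_k-\mathbf 1_{S\cup\{k\}}/(|S|+1)$. Hence $w_{k+1}$ tends to a non-zero multiple of $\mathbf 1_S$, and the lemma follows by induction.

Put $D=\{3,\dots,n\}$. We describe a face by its *state* $(\varepsilon_1,\varepsilon_2,P,M)$. Here $\varepsilon_j$ is $1$ if the bound on $y_j$ is active and $0$ otherwise, while $P,M\subset D$ are the sets of indices at upper and lower bounds respectively.

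**Lemma 7**

*Let a stage begin in the state $(0,0,P,\emptyset)$, with $i=\min P$, and let the corresponding vectors $w_k$ be cyclic. For small $s_i$, the stage ends with $\varepsilon_2=1$ and with $P$ replaced by*
$$P'=(P\setminus\{i\})\cup\{3,\dots,i-1\}.$$

*Proof.* By Lemma 4, the set $P\setminus\{i\}$ is fixed first. After this, no other index $\ge i$ can reach its upper bound, since $f$ would then be at least $f(\bar x)$. By (8), Lemma 5 applies with $\Phi_2$ and $w_2$.

Solving the equations for $v$ on the successive faces gives the following polygonal path, with increasing parameter $\theta=-r_1\ge0$:

- $y_1=0$;
- $y_2=\theta/5$ and $y_j=\theta$ for $3\le j<i$, each until it reaches its upper bound;
- $y_i=\bar y_i-\theta-(y_2+\dots+y_{i-1})$, while the later $y_j$ are constant.

The upper bounds of $y_2,\dots,y_{i-1}$ are reached in this order, at distinct values $\theta\le5\bar y_i/R$. Until the last is reached, no lower bound is met, and the derivative of $q$ along $v$ is $-(y_i-\theta)\le-\bar y_i/2$.

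Suppose inductively that the run with $\Phi_k$ starts within $o(1)$ of the corresponding vertex of this path, with $g/\sigma\to\rho(\nu+w_k)$ and $\rho>0$. Its first $m$ steps change $y$ by $o(1)$ and meet no bound. The next step follows the edge of the path to within $o(1)$. It is cut short by the upper bound of $y_k$, at a fraction $t$ of its full length, where $t$ has a limit less than one.

The gradient on the old face is then $(1-t)g^m+tg^{m+1}$. By Lemma 5, deleting its $k$-th component and dividing by $\sigma$ gives, in the limit, a positive multiple of $\nu+w_{k+1}$. The induction therefore continues until $2,\dots,i-1$ are all fixed at their upper bounds.

The purpose of $y_1$ is to restore the upper bounds while the second counter is running. We must check that it does not also restore the lower bound which that counter is about to leave.

**Lemma 8**

*Let a stage begin with $\varepsilon_1=1$ and $M\ne\emptyset$, and let $k=\min M$. For small $s_1$, and then for small $s_k$, the index $k$ is free at checkpoint $k$.*

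*Proof.* Apply Lemmas 4 and 5 with $i=1$. Here $m=1$, $w=(1/|U|-\chi)\mathbf 1_U\ne0$, and $v=-e_1$.

In the first two steps of the run given by Lemma 4, every $x_j$ with $j\in M$ increases, and every $y_j$ with $j>1$ changes by $o(1)$. The variable $x_1$ does not return to its bound: when $\chi=1$, the first step moves it by only $o(s_1)$. So neither step is cut short. The first has length $O(s_1)$, and the second ends with $y_1\to1/2$.

Put $\Lambda=1/(2s_1)$, $T=\{j\in U: j=0\text{ or }j\ge k\}$, and $W=U\setminus(T\cup\{1\})$. After the second step,
$$\Delta x=\Lambda\Big(\frac{\mathbf 1_{T\cup W}}{|T|+|W|}-e_1\Big)+o(\Lambda).\tag{10}$$
Here and below, $o(\Lambda)$ refers to $s_1\to0$ and is uniform in the other scales.

Now hold $s_1,\dots,s_{k-1}$ constant, and suppose that the lemma fails along a sequence $s_k\to0$. As a function of $\Delta x$ on the face of the run, $f$ tends to a quadratic $f_0$, obtained by keeping $y_j=\bar y_j$ for $j\ge k$. Since $y_1$ enters $q$ only through $y_1^2$ and $r_3^2$, the minimum points of $f_0$ are given by
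$$\Delta x_1=-\Lambda,\qquad\Delta x_j=0\ \ (j\in W),\qquad\sum_{j\in T}\Delta x_j=\Lambda.\tag{11}$$

Pass to a subsequence along which the initial displacement of the run converges, and consider the ordinary conjugate gradient method for $f_0$ from the limit. It changes all the coordinates in $T$ equally and leaves the last three coordinates unchanged. It therefore terminates at a point with $\Delta x_j=\Lambda/|T|+o(\Lambda)$ for $j\in T$. The squared distance from (10) to this point is
$$\Lambda^2\Big(\frac1{|T|}-\frac1{|T|+|W|}\Big)+o(\Lambda^2).$$

The Euclidean distance from the conjugate gradient iterates to their final point decreases [1]. A point of the path with $\Delta x_j\le0$ for some $j\in T$ would be at squared distance at least $\Lambda^2/|T|-o(\Lambda^2)$. For small $s_1$, all these displacements are therefore positive from (10) onwards. Moreover, $f_0<f(\bar x)$ implies $|y_j|<1$ for $j\in W\cup\{1\}$, so the limiting path meets no bound. By continuity, the actual run reaches an iterate $\hat x$ with $k$ free, with $\hat x-\bar x$ bounded, and with $f(\hat x)\to\min f_0$.

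By supposition, $k$ becomes fixed at a later iterate $x$, no later than checkpoint $k$. This happens at its lower bound, since the upper bound would give $f>f(\bar x)$. Thus $\Delta x_k=0$ at $x$. By (2), $\Delta y_j\to0$ for $j>k$, and hence $f(x)-f_0(\Delta x)\to0$.

As $f(x)\le f(\hat x)$, it follows that $f_0(\Delta x)\to\min f_0$ and $f(\hat x)-f(x)\to0$. By (11),
$$\sum_{j\in T}\Delta x_j\to\Lambda>0.\tag{12}$$

Inequality (2), applied from $\hat x$, now shows that $\Delta y_j\to0$ for all $j\ge k$ at every iterate up to $x$. At these iterates $|r_1|\le2$. Before the run this holds because $\Delta x=O(s_1)$, and afterwards because $f\le f(\bar x)$ and the upper bounds other than that of $y_1$ have been restored. Hence $\partial_kq=y_k+r_1\le-1$ at all of them.

Put $\Omega=\sum\omega_t$. By (3) and (6), $0=\Delta x_k\ge\Delta x_0+s_k\Omega$. For $j\in T$ with $j>k$, either $j$ is fixed and $\Delta x_j=0$, or
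$$\Delta x_j\le\Delta x_0+s_jB\Omega\le0.$$
Every term of the sum in (12) is thus non-positive, which is a contradiction.

We can now put the two counters together.

**Theorem 2**

*For every $N\ge7$ there are a strictly convex quadratic function, a bounded box in $E^N$ and a starting point, all with rational data, for which the method performs at least $3^{N-6}$ stages and at least $(N-6)3^{N-7}$ steps.*

*Proof.* Take Example B with $n=N-4$. Choose rational $s_1,s_2,\dots$ in succession, each small enough for Lemmas 4, 7 and 8 in all of the finitely many states. At each choice, avoid the finitely many values that would make $\Psi$ vanish identically in the remaining scales. We claim that the stages obey four rules.

1. If $M\ne\emptyset$ and $k=\min M$, then $(1,\varepsilon_2,P,M)$ is followed by $(1,\varepsilon_2,P,M')$, where $M'=(M\setminus\{k\})\cup(\{3,\dots,k-1\}\setminus P)$.
2. The state $(0,1,P,M)$ is followed by $(1,0,P,D\setminus P)$.
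3. The state $(1,\varepsilon_2,P,\emptyset)$ is followed by $(0,\varepsilon_2,P,\emptyset)$.
4. If $P\ne\emptyset$, then $(0,0,P,\emptyset)$ is followed by a state with $\varepsilon_2=1$ and upper set $P'$.

Rule 4 is Lemma 7. Rule 3 follows from Lemma 3(c) and (b) with $k=1$.

In rule 1, Lemma 3(c) restores all the active upper bounds except that of $y_1$. By Lemmas 8 and 3(a), $\Delta f\ge R^2/(18N^2)>1$ at checkpoint $k$. If $|\Delta y_k|\le2n\delta$ there, (4) would give $\Delta f\le\frac12+3nB\delta<1$. So $\Delta y_k>2n\delta$, and by Lemma 2(c) and (a) the lower bounds in $M\setminus\{k\}$ are restored. In rule 2, put $k=2$; Lemma 3(c) then restores the upper bounds in $P$.

In both cases put $c=|\bar y_k|$, and let $J$ be the set of indices outside $P$ that have a bound of size less than $c$. By Lemma 3(b), the only further bounds that can be fixed are these small bounds of the indices in $J$. We show that all of them are fixed by checkpoint $n+2$.

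Put $z_1=-y_1$, $z_2=-y_2$, and $z_j=y_j$ for $j\in D$. At this checkpoint Lemma 2(b) gives $|r_2-r_1|\le2\delta$ and $|r_3-r_2|\le2\delta$. With Lemma 2(a) and (b), this yields
$$|z_l+r_1|\le6\delta\quad\text{for free }l\in[1,n],\qquad\Big|3r_1-\sum_{l=1}^n\Delta z_l\Big|\le7\delta.$$

If some $j\in J$ is free, then $z_j\ge-c/R$, so that $r_1\le c/R+6\delta$. Hence $z_l\ge-2c/R$ for every free $l$, and the same holds for every $l\in J$. All these indices have $\bar z_l\le0$, and $\bar z_k=-c$. The remaining indices have $\Delta z_l=0$. Therefore
$$c-2nc/R\le\sum_{l=1}^n\Delta z_l\le4c/R,$$
which is false. This proves rules 1 and 2.

Start at the minimum point of the face $(0,1,D,\emptyset)$. From any state with $\varepsilon_2=1$ and upper set $P$, rules 1, 3 and 2 lead to $(1,0,P,D\setminus P)$. Rule 1 then runs through the states $(1,0,P,M)$ for every $M\subset D\setminus P$. If $P\neq\emptyset$, rules 3 and 4 next replace $P$ by its binary predecessor, again with $\varepsilon_2=1$.

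Thus every pair of disjoint sets $P,M\subset D$ occurs, and there are at least $3^{n-2}$ stages. By Lemma 4, the stage beginning at $(1,0,P,M)$ has at least $|P|$ steps. Summation gives at least $(n-2)3^{n-3}$ steps.

Finally, replace the infinite bounds by finite ones lying outside the compact set $\{f\le B\}$. This does not affect the iterates, and the proof is complete.

## 5. Remarks

Together with the counting argument of [2], these results show that the greatest possible number of stages has exact order $2^N$ for the constraints $x\ge0$, and exact order $3^N$ for a general box. For a general box, the greatest number of individual steps lies between constant multiples of $N3^N$ and $N^23^N$.

The examples rely on two features of the method: a face is left for a larger one only at its minimum point, and a step stops at the first bound it meets. We make no claim about well-conditioned problems, or about modifications such as those of [4, 5], which release bounds earlier or use projections.
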